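# The mixed-step algorithm for hypoelliptic diffusions: Borel test functions, a total variation threshold and extrapolation along one path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed-step algorithm of Pagès and Panloup averages the values at times $kT$ of an Euler scheme with vanishing steps $\gamma_n$. Its rate of convergence is known when the Poisson equation of the test function has a smooth solution. We consider diffusions with smooth coefficients having bounded derivatives, under a mean-reverting condition giving all moments, uniqueness of the invariant distribution, and Hörmander's condition with at most polynomial degeneracy at infinity. We first establish the three regimes of convergence for every Borel function of polynomial growth, with no assumption on the Poisson equation. For nonincreasing steps, we then compute the limiting total variation distance between long stretches of the sampled scheme and of the sampled stationary diffusion. If $\sum\gamma_n^3<\infty$, the two sequences can be coupled so as to coincide eventually. This condition is necessary when a certain Fisher information is positive, which holds if $T$ is small or if some test function has a nonzero first-order bias. Finally, with non-monotone steps and signed weights, a single path yields an extrapolation of any order with unchanged variance, and an error of order $N^{-1/2+\varepsilon}$ after $N$ steps. A multilevel correction extends this rate, in expected cost, to Lipschitz functionals of the path.

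*Keywords:* ergodic diffusion; Euler scheme; Central Limit Theorem; Hörmander's condition; total variation; Richardson-Romberg extrapolation.

*AMS classification:* 60J60, 60F05, 60H07, 65C05, 65C30.

## 1 Introduction

Since the work of Lamberton and Pagès [13], Euler schemes with decreasing step have been a standard tool for computing the invariant distribution $\nu$ of an $\mathbb R^d$-valued diffusion
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t .$$
Here $W$ is a $q$-dimensional Brownian motion with filtration $(\mathcal F_t)$. The semi-group is denoted by $(P_t)$ and the generator by $\mathcal A$.

Let $\gamma_n>0$ satisfy $\gamma_n\to0$ and $\Gamma_n:=\gamma_1+\dots+\gamma_n\to\infty$. Put $\underline t=\Gamma_n$ for $t\in[\Gamma_n,\Gamma_{n+1})$, with $\Gamma_0=0$. The scheme is
$$\xi_t=x_0+\int_0^tb(\xi_{\underline s})ds+\int_0^t\sigma(\xi_{\underline s})dW_s .$$
Fix $T>0$ and write $Y_k=\xi_{kT}$. The mixed-step algorithm of Pagès and Panloup [18] estimates $\nu(f)$ by $\frac1n\sum_{k<n}f(Y_k)$. Their main result, [18, Theorem 3.1], identifies three regimes. For $\gamma_n=\gamma_1n^{-\rho}$, these are a centered CLT if $\rho>1/3$, a biased CLT if $\rho=1/3$, and a deterministic limit of the normalized error if $\rho<1/3$. The best error after $N$ steps is of order $N^{-1/3}$. The theorem assumes that
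$$f-\nu(f)=g-P_Tg \tag{1.1}$$
has a solution of class $C^4$ or $C^5$. This forces $f$ to be smooth, and it is verified in [18] under asymptotic confluence.

Our first aim is to remove this assumption for hypoelliptic diffusions. Theorem 3.1 gives the three regimes for all Borel functions of polynomial growth and all nonincreasing steps.

Our second aim is to describe the law of the whole sequence $(Y_k)$. Theorem 3.2 gives the exact limit of its total variation distance to the sampled stationary diffusion. For $\rho>1/3$, the two sequences can be made equal from some random index on. For $\rho\le1/3$, their laws are singular, provided a Fisher information is positive.

Our third aim concerns Richardson-Romberg extrapolation. In [18] it uses two schemes and stops at $N^{-2/5}$, and the variance is shown to be preserved when the duplicated diffusion has a unique invariant distribution. Theorem 3.3 reaches any order on one path and preserves the variance without that hypothesis. Theorem 3.4 does the same for Lipschitz functionals, for which [18] obtains $N^{-1/4+\varepsilon}$ in general.

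The price is that we ask for $C^\infty$ coefficients and moments of all orders, so the cases of finite smoothness or finitely many moments in [18] are not recovered. Without Hörmander's condition, Theorems 3.1 and 3.3 remain valid for smooth $f$ if the Poisson equation is smoothly solvable.

Let us situate these results. For regular test functions, faster rates have been obtained by extrapolation [14], by multilevel weights under confluence [19], and by higher-order schemes [21]. Contractivity is avoided in [4] for additive noise, and [3] replaces discretization by exact sampling in an elliptic setting. An exponent close to $1/2$ is thus not new in itself. The point here is to reach it for Borel functions and degenerate multiplicative noise, with the original variance. Expansions of the stationary bias for smooth functions go back to [23]; see [15] for hypoelliptic equations on the torus. Total variation bounds for one marginal of an elliptic decreasing-step scheme are proved in [20].

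The work closest to Theorem 3.2 is that of Konakov, Mammen and Woerner [11]; see also [10]. They show, for uniformly elliptic equations, that $n$ observations separated by $k$ Euler steps merge in total variation with those of the diffusion when $n/k^2\to0$. The quadratic scaling is therefore theirs. We treat hypoelliptic equations over an infinite horizon, and obtain the limit at the critical scale and the converse.

Several ideas in the proofs are borrowed. Integration by parts in the weak error is due to Bally and Talay [2], and our interpolation argument is of the type developed in [1]. The score is a conditional expectation of a Malliavin weight, as in Gobet [6]. The likelihood analysis follows Le Cam's method of Hellinger differentiability, and the resulting dichotomy is of Kakutani type. The correction for functionals is the randomized multilevel device of [5, 22].

Section 2 contains the assumptions and Section 3 the results. Section 4 expands the transition of the scheme over one block $[kT,(k+1)T]$. The theorems are proved in Sections 5 and 6. Section 7 deals with moments and the Poisson equation.

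## 2 Background and Notations

### 2.1 Notations

▷ We set $\langle x\rangle=1+|x|$. The space of Borel functions of polynomial growth is $\mathcal B$. The space of $C^\infty$ functions which, with all their derivatives, have polynomial growth is $\mathcal S$. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$. The total variation distance takes values in $[0,1]$.

▷ $h_k$ is the length of the interval $[\Gamma_n,\Gamma_{n+1})$ containing $kT$. The steps are called *aligned* if every block $[kT,(k+1)T]$ is divided into equal steps, whose length is then $h_k$.

▷ $\mathcal A_z$ is the operator $\mathcal A$ with its coefficients frozen at $z$, and $\bar{\mathcal A}^{(l)}g(x)=(\mathcal A_z^lg)(x)|_{z=x}$. For $g\in\mathcal S$, the first-order error operator is
$$E_1g=\int_0^TP_uL_1P_{T-u}g\,du,\qquad L_1=\tfrac12\big(\bar{\mathcal A}^{(2)}-\mathcal A^2\big).$$

### 2.2 Assumptions and convergence results

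**The following three assumptions are in force throughout.** The last two are the mean-reverting assumption (for all $p$) and the uniqueness assumption of [18].

**(R)** $b$ and $\sigma$ are $C^\infty$, and their derivatives of every order $\ge1$ are bounded.

**(S)** There are $a\in(0,1]$ and a positive $C^2$ function $V$, growing at least like a positive power of $|x|$, such that $D^2V$ is bounded, $|\nabla V|^2\le CV$ and $|b|^2+\mathrm{Tr}(\sigma\sigma^*)\le CV^a$. Moreover, for every $p\ge1$ there are $c_p,C_p>0$ with
$$\nabla V\cdot b+\lambda_p\mathrm{Tr}(\sigma\sigma^*)\le C_p-c_pV^a,$$
where $\lambda_p\ge0$ is the least constant such that $D^2V+(p-1)\nabla V\otimes\nabla V/V\le2\lambda_p\,\mathrm{Id}$.

**(U)** $\nu$ is invariant for $(P_t)$ and is the only invariant distribution of $P_T$.

We add one of two further assumptions. Let $\sigma_1,\dots,\sigma_q$ be the columns of $\sigma$ and $\sigma_0$ the Stratonovich drift. Set $\mathcal V_0=\{\sigma_1,\dots,\sigma_q\}$ and $\mathcal V_{l+1}=\mathcal V_l\cup\{[\sigma_j,U]:0\le j\le q,\ U\in\mathcal V_l\}$.

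**(H)** For some $l$, $r$ and $c>0$, one has $\sum_{U\in\mathcal V_l}(U(x)\cdot u)^2\ge c\langle x\rangle^{-r}|u|^2$ for all $x,u\in\mathbb R^d$.

**(P)** For every $f\in\mathcal S$, equation (1.1) has a solution $g\in\mathcal S$.

We put $\mathcal C=\mathcal B$ when working under (H), and $\mathcal C=\mathcal S$ when working under (P). Assumption (H) covers uniformly elliptic equations, and second-order Langevin systems with uniformly elliptic noise on the velocity.

**PROPOSITION 2.1.** *(i) For every $p$, $\sup_t\|\xi_t\|_p<\infty$ and $\nu(|\cdot|^p)<\infty$.*

*(ii) Under (H), equation (1.1) has a solution $g\in\mathcal B$ for every $f\in\mathcal B$. Furthermore, $P_{kT}(x,\cdot)\to\nu$ in total variation, locally uniformly in $x$.*

Under (H), Lemma 4.2 will show that
$$E_1g(x)=\int g(y)\,\ell(x,y)\,P_T(x,dy)$$
for a Borel function $\ell$ such that $x\mapsto\int|\ell(x,y)|^pP_T(x,dy)$ is in $\mathcal B$ for every $p$. This formula extends $E_1$ to $\mathcal B$. We define the *Fisher information* of the step by
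$$I(x)=\int\ell(x,y)^2P_T(x,dy),\qquad \mathcal I=\nu(I).$$

### 2.3 Tools from Malliavin calculus

Write $\mathbb D^{m,p}$ and $\mathbb D^\infty$ for the usual Sobolev spaces and $\mathsf M(F)$ for the Malliavin matrix of $F$. We use three classical facts.

**(F1)** (See [2, 17].) The diffusion $X^x_t$ and its Euler scheme $\bar X^x_t$ on a partition of $[0,T]$ of mesh at most $h$ are smooth in $x$. They and their $x$-derivatives have $\mathbb D^{m,p}$ norms of polynomial growth in $x$, uniformly in $t\le T$ and in the partition. Moreover, $\|\bar X^x_T-X^x_T\|_{\mathbb D^{1,p}}\le C\langle x\rangle^r\sqrt h$.

These bounds come from the Burkholder and Gronwall inequalities and do not require equal steps. Freezing the coefficients of the first step at $z$ instead of $x$ changes the first increment by $O(\sqrt h\,|x-z|)$ in every $\mathbb D^{m,p}$. The bounds then persist with an additional factor polynomial in $z$.

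**(F2)** ([12, Corollary 3.25].) Under (H), $\|(\det\mathsf M(X^x_T))^{-1}\|_p$ has polynomial growth in $x$ for every $p$.

**(F3)** ([17, Proposition 2.1.4], with the locality of the divergence.) Let $F\in(\mathbb D^\infty)^d$ and $G,\Upsilon\in\mathbb D^\infty$, with $\Upsilon\det\mathsf M(F)=1$ on $\{G\ne0\}$. Then $\mathbb E[\partial^\alpha g(F)G]=\mathbb E[g(F)H_\alpha]$ for $g\in\mathcal S$, where $\|H_\alpha\|_p$ is bounded by a polynomial in finitely many Sobolev norms of $F$, $G$ and $\Upsilon$.

## 3 Main results

### 3.1 Marginal case

For $f\in\mathcal C$, let $g\in\mathcal C$ solve (1.1) and set
$$S_n(f)=\sum_{k<n}\big(f(Y_k)-\nu(f)\big),\qquad \sigma^2(f)=\nu(g^2)-\nu\big((P_Tg)^2\big),\qquad m_1(f)=\nu(E_1g).$$

**THEOREM 3.1.** *Assume (H) or (P). Let $(\gamma_n)$ be nonincreasing, let $f\in\mathcal C$, and put $H_n=\sum_{k<n}h_k$. Then*
$$S_n(f)=M_n+m_1(f)H_n+R_n,\qquad \mathbb E|R_n|\le C\Big(1+\sum_{k<n}h_k^2\Big),$$
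*where $M_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2(f))$. Consequently:*

*(i) If $H_n/\sqrt n\to\beta_0\in[0,\infty)$, then $S_n(f)/\sqrt n\Rightarrow\mathcal N(\beta_0m_1(f),\sigma^2(f))$.*

*(ii) If $H_n/\sqrt n\to\infty$, then $S_n(f)/H_n\to m_1(f)$ in probability.*

*(iii) If $\sum_{k<n}h_k^2=o(\sqrt n)$, then $(S_n(f)-m_1(f)H_n)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2(f))$.*

**REMARK 3.1.** Parts (i) and (ii) are the conclusions of [18, Theorem 3.1], where the normalization $\sqrt{nT}$ gives the variance $T\sigma^2(f)$. The slow variation of the steps required there in the biased regimes is not needed. Part (iii) identifies the fluctuations around the bias for $1/5<\rho<1/3$.

Some non-degeneracy is necessary for Borel functions. With $\sigma=0$, $b(x)=-x$, $x_0\neq0$, $\gamma_1<1$ and $f=\mathbf 1_{\{0\}}$, even consistency fails.

### 3.2 Comparison with the stationary diffusion

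For $n<m\le\infty$, let $\mathrm{TV}(n,m)$ be the total variation distance between the laws of $(Y_k)_{n\le k\le m}$ and $(X_{kT})_{n\le k\le m}$, where $X_0\sim\nu$. Let $\Phi$ be the standard normal distribution function.

**THEOREM 3.2.** *Assume (H), and let $(\gamma_n)$ be nonincreasing.*

*(i) If $n<m_n\le\infty$ and $\sum_{n\le k<m_n}h_k^2\to S\in[0,\infty)$, then*
$$\mathrm{TV}(n,m_n)\longrightarrow2\Phi\big(\tfrac12\sqrt{\mathcal IS}\big)-1 .$$

*(ii) If $\sum\gamma_n^3<\infty$, the scheme and a stationary diffusion $X$ can be constructed on one probability space so that, almost surely, $Y_k=X_{kT}$ for all large $k$.*

*(iii) If $\sum\gamma_n^3=\infty$ and $\mathcal I>0$, then $\mathrm{TV}(n,\infty)=1$ for every $n$. In every coupling, almost surely, $Y_k\ne X_{kT}$ infinitely often.*

**PROPOSITION 3.1.** *Assume (H). Then $m_1(f)^2\le\mathcal I\,\sigma^2(f)$ for all $f\in\mathcal B$, so that $\mathcal I>0$ as soon as one bias $m_1(f)$ is nonzero. Moreover, there is $T_0>0$, depending only on $b$ and $\sigma$, such that $\mathcal I>0$ if $T<T_0$.*

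**REMARK 3.2.** In case (ii), every limit theorem which is insensitive to finitely many terms passes from the sampled diffusion to the algorithm, and conversely. This includes Gaussian or stable limits and laws of the iterated logarithm, for any Borel function of finitely many consecutive values. Coupling block by block would require $\sum h_k<\infty$, that is, $\rho>1/2$.

For $\gamma_n=\gamma_1n^{-1/3}$ and $m_n=\lfloor\lambda n\rfloor$ with $\lambda>1$, part (i) applies with $S=\frac{3\gamma_1^3}{2T}\log\lambda$.

### 3.3 The Richardson-Romberg extrapolation

Fix $\beta>0$ and an integer $J\ge2$ with $J\beta>1/2$. The *staged scheme* is a single Euler path with aligned steps, organized in stages $i=1,2,\dots$ Put
$$\Omega_i=J+\lfloor\log i\rfloor,\qquad \mathcal O_i=\{1,\dots,J-1,\Omega_i\}.$$
Stage $i$ has one phase for each $\omega\in\mathcal O_i$. This phase consists of $\omega i^2$ consecutive blocks, each divided into $\omega\lceil i^{3\beta}\rceil$ steps. Each block $k$ of the phase receives the weight
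$$\eta_k=\frac{\Omega_i}{\omega}\,c_{i,\omega},\qquad c_{i,\omega}=\prod_{\omega'\in\mathcal O_i\setminus\{\omega\}}\frac{\omega}{\omega-\omega'} .$$
For this scheme, $n\to\infty$ along the ends of the stages, and $N$ is the number of Euler steps in the first $n$ blocks.

**THEOREM 3.3.** *Assume (H) or (P), and let $f\in\mathcal C$.*

*(i) There are constants $m_j(f)$, $j\ge1$, which do not depend on the steps, such that the following holds. If the steps are aligned and nonincreasing, and $\sum h_k^{2J}<\infty$ for an integer $J\ge1$, then*
$$\frac1{\sqrt n}\Big(S_n(f)-\sum_{j=1}^{J-1}m_j(f)\sum_{k<n}h_k^j\Big)\Rightarrow\mathcal N(0,\sigma^2(f)).$$

*(ii) For the staged scheme, $N\le Cn^{1+\beta}\log n$ and*
$$\sqrt n\left(\frac{\sum_{k<n}\eta_kf(Y_k)}{\sum_{k<n}\eta_k}-\nu(f)\right)\Rightarrow\mathcal N(0,\sigma^2(f)).$$

**REMARK 3.3.** Given $\varepsilon>0$, a small $\beta$ makes the error in (ii) $O_{\mathbb P}(N^{-1/2+\varepsilon})$. The weights do not depend on $b$, $\sigma$ or $f$. The variance is preserved because the coarse phases occupy a vanishing fraction of the time.

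### 3.4 Functional case

Let $F$ be Lipschitz on $C([0,T],\mathbb R^d)$, and set $f_F(x)=\mathbb EF(X^x)$. Run the staged scheme. On block $k$, let $\xi^{k,l}$ be the piecewise linear Euler scheme with step $2^{-l}h_k$, started at $Y_k$ and driven by $W$, viewed as a path on $[0,T]$. Let $B_{k,l}$ be independent Bernoulli variables with means $2^{-l}$, independent of $W$. With $l_k=\lceil2\log_2(k+2)\rceil$, set
$$F_k=F(\xi^{k,0})+\sum_{l=1}^{l_k}2^lB_{k,l}\big(F(\xi^{k,l})-F(\xi^{k,l-1})\big).$$
As in [18], evaluating $F$ has a cost proportional to the number of steps of its argument.

**THEOREM 3.4.** *Assume (H), and let $g\in\mathcal B$ solve (1.1) for $f_F$. The expected cost of $(F_k)_{k<n}$ is $O(n^{1+\beta}\log^2n)$, and*
$$\sqrt n\left(\frac{\sum_{k<n}\eta_kF_k}{\sum_{k<n}\eta_k}-\nu(f_F)\right)\Rightarrow\mathcal N(0,\nu(v_F)),\qquad v_F(x)=\mathrm{Var}\big(F(X^x)+g(X^x_T)\big).$$

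This is the variance of [18, Theorem 3.2].

## 4 Expansion of the transition over one block

Let $0=t_0<\dots<t_M=T$, with $\delta_i=t_{i+1}-t_i\le h\le T$. Let $\bar P_\delta$ be the operator of one Euler step. Put $Q_i=\bar P_{\delta_0}\cdots\bar P_{\delta_{i-1}}$ and $Q=Q_M$. Let $Q^z$ be the analogue of $Q$ in which the coefficients of the first step are frozen at $z$. This variant is needed because $kT$ need not be a discretization time. **Whenever $z$ appears, constants may grow polynomially in $z$.**

### 4.1 Smooth test functions

Set $|g|_{m,r}=\max_{|\alpha|\le m}\sup_x\langle x\rangle^{-r}|\partial^\alpha g(x)|$. A family of operators $K$ on $\mathcal S$ is *tame* if for all $m,r$ there are $m',r',C$ such that $|Kg|_{m,r'}\le C|g|_{m',r}$ throughout the family, with $m'$ independent of $r$. We write $O(\varepsilon)$ for $\varepsilon$ times a member of a tame family.

By (F1), the $P_t$, $t\le T$, and the $Q_i$ are tame. So are differential operators with coefficients in $\mathcal S$, and products of a bounded number of tame factors.

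A *word* is a product $\mathcal D_0P_{s_1}\mathcal D_1\cdots P_{s_m}\mathcal D_m$, where $s_i\geq 0$, $\sum s_i=T$, and the $\mathcal D_i$ are such differential operators.

Define differential operators $L_l$ and $B^z_l$ by the identities of formal series
$$\sum_{l\ge0}\frac{\delta^l}{l!}\bar{\mathcal A}^{(l)}=\Big(\mathrm{Id}+\sum_{l\ge1}\delta^{l+1}L_l\Big)e^{\delta\mathcal A},\qquad e^{\delta\mathcal A_z}=\Big(\mathrm{Id}+\sum_{l\ge1}\delta^lB^z_l\Big)\sum_{l\ge0}\frac{\delta^l}{l!}\bar{\mathcal A}^{(l)} .$$
Then $L_1$ is as in Section 2.1 and $B_1^z=\mathcal A_z-\mathcal A$. For $\mathbf l=(l_1,\dots,l_s)$ with $l_j\ge1$, consider the word
$$K_{\mathbf l}(u_1,\dots,u_s)=P_{u_1}L_{l_1}P_{u_2-u_1}\cdots L_{l_s}P_{T-u_s}.$$
Differentiation in $u_j$ replaces $L_{l_j}$ by $[\mathcal A,L_{l_j}]$. Hence all derivatives of $K_{\mathbf l}$ are words.

**LEMMA 4.1.** *For every $J\ge1$,*
$$Q=P_T+\sum_{s\ge1}\ \sum_{l_1+\dots+l_s<J}\ \sum_{i_1<\dots<i_s}\delta_{i_1}^{l_1+1}\cdots\delta_{i_s}^{l_s+1}K_{\mathbf l}(t_{i_1},\dots,t_{i_s})+O(h^J),\tag{4.1}$$
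$$Q^z=\Big(\mathrm{Id}+\sum_{1\le l<J}\delta_0^lB_l^z\Big)Q+O(h^J).\tag{4.2}$$
*If all $\delta_i$ equal $h$, then*
$$Q=P_T+\sum_{1\le j<J}h^jE_j+O(h^J),\tag{4.3}$$
*where each $E_j$ is a finite sum of integrals of words and does not depend on $h$ or $J$.*

*Proof.* Iterating Itô's formula gives the Taylor expansions of $\bar P_\delta$, $P_\delta$ and $e^{\delta\mathcal A_z}$, with tame remainders. This yields (4.2), and also
$$\bar P_\delta-P_\delta=\sum_{1\le l<J}\delta^{l+1}L_lP_\delta+O(\delta^{J+1}).$$
By telescoping, for $m\le M$,
$$Q_m-P_{t_m}=\sum_{i<m}Q_i(\bar P_{\delta_i}-P_{\delta_i})P_{t_m-t_{i+1}}=\sum_{i<m}\sum_{1\le l<J}\delta_i^{l+1}Q_iL_lP_{t_m-t_i}+O(h^J).$$
Substitute this identity into itself $J$ times. Since $\sum_i\delta_i^{l+1}\le Th^l$, the terms with $l_1+\dots+l_s\ge J$ are $O(h^J)$. This proves (4.1).

For equal steps, the innermost sum in (4.1) is $h^{l_1+\dots+l_s}$ times a Riemann sum of $K_{\mathbf l}$ over a simplex. Apply the Euler-Maclaurin formula to $i_1$, then to $i_2$, and so on. Each application produces powers of $h$ multiplied by integrals or boundary values of derivatives of $K_{\mathbf l}$, and these are smooth in the remaining variables. The remainders are $O(h^J)$. This proves (4.3), and the coefficient of $h$ is $\int_0^TK_1(u)du=E_1$. ∎

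### 4.2 Borel test functions

A tame family is *regular* if, for every multi-index $\alpha$ and every $p>1$, there are $C,r$ such that
$$|K(\partial^\alpha g)(x)|\le C\langle x\rangle^r\|g(X^x_T)\|_p,\qquad g\in\mathcal S.\tag{4.4}$$
Regularity is preserved by sums and integrals of bounded total weight.

**LEMMA 4.2.** *Assume (H). Words with given $\mathcal D_i$ and varying $s_i$ form a regular family. Every regular $K$ has the form*
$$Kg(x)=\int g(y)\,\ell_K(x,y)\,P_T(x,dy),$$
*with $\ell_K$ Borel and $\int|\ell_K(x,y)|^pP_T(x,dy)\le C_p\langle x\rangle^{r_p}$ for all $p$. The measure $K(x,dy)$ has a jointly continuous density. Finally, $P_T\mathcal B\subset\mathcal S$.*

*Proof.* Let $X_{u,v}$ be the stochastic flow, and $u_i=s_1+\dots+s_i$. Apply the factors of the word from right to left, using the chain rule for $\mathcal D_i$ and the flow property for $P_{s_i}$. This gives a finite sum
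$$Kg(x)=\sum_{\alpha'}\mathbb E[\partial^{\alpha'}g(X_T^x)\,G_{\alpha'}].$$
Each $G_{\alpha'}$ is a polynomial in derivatives of the coefficients of $\mathcal D_i$ and of the maps $X_{u_i,u_{i+1}}$, evaluated at $X^x_{u_i}$. These derivatives of the flow solve the triangular system of linear variational equations along $X^x$. As in (F1), their Sobolev norms grow polynomially in $x$, uniformly in the $u_i$. Now (F2) and (F3) give (4.4).

For $\alpha=0$, (4.4) and duality give $\ell_K$ and its moments. Taking $g(y)=e^{iu\cdot y}$ shows that the Fourier transform of $K(x,\cdot)$ is at most $C_m\langle x\rangle^{r_m}\langle u\rangle^{-m}$, for every $m$. It is continuous in $x$, so Fourier inversion gives a jointly continuous density. This applies to $P_T$ too, and $\ell_K$ may be taken as the ratio of the two densities, with the value $0$ where the denominator vanishes.

Lastly, approximate $g\in\mathcal B$ almost everywhere by $g_j\in C_c^\infty$ with a common polynomial bound. Each $\partial^\alpha P_T$ is regular, so $\partial^\alpha P_Tg_j$ converges pointwise under a polynomial bound. Thus $P_Tg\in\mathcal S$, and its derivatives are given by the corresponding kernels. ∎

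We extend regular operators to $\mathcal B$ through their kernels.

**LEMMA 4.3.** *Assume (H). If $Q^z=K+O(h^{4J})$ with $K$ regular, then for every $r$,*
$$\sup_{|g|\le\langle\cdot\rangle^r}|Q^zg(x)-Kg(x)|\le C\langle x\rangle^{r'}h^J,$$
*the supremum being over Borel functions. The same holds for $Q$.*

*Proof.* In this proof, constants may also grow polynomially in $x$. Let $\bar X$ be the terminal value of the scheme, and put $D=\det\mathsf M(\bar X)/\det\mathsf M(X^x_T)$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Set $\Theta=\chi(D)$.

By (F1) and (F2), $\Theta$ is bounded in every $\mathbb D^{m,p}$, and $\|D-1\|_p\le C\sqrt h$. Hence $\mathbb P(\Theta\ne1)\le C_ph^{p/2}$ for all $p$. The measure $g\mapsto\mathbb E[(1-\Theta)g(\bar X)]$ therefore has all its moments smaller than any power of $h$.

It remains to bound the signed measure $\varrho(g)=\mathbb E[\Theta g(\bar X)]-Kg(x)$. The hypothesis gives
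$$|\hat\varrho(u)|\le Ch^{4J}\langle u\rangle^{m'}$$
for some $m'$. Next, apply (F3) with $G=\Theta$ and $\Upsilon=\tilde\chi(D)/\det\mathsf M(X^x_T)$, where $\tilde\chi\in C_b^\infty$ equals $1/t$ for $t\ge1/4$. Together with the regularity of $K$, this gives $|\hat\varrho(u)|\le C_m\langle u\rangle^{-m}$ for every $m$.

The geometric mean of these bounds gives $|\hat\varrho(u)|\le Ch^{2J}\langle u\rangle^{-d-1}$. So $\varrho$ has a density bounded by $Ch^{2J}$. All moments of $|\varrho|$ are bounded, and hence
$$\int\langle y\rangle^rd|\varrho|\le\Big(\int\langle y\rangle^{-d-1}d|\varrho|\Big)^{1/2}\Big(\int\langle y\rangle^{2r+d+1}d|\varrho|\Big)^{1/2}\le Ch^J.\qquad∎$$

### 4.3 Application to the sampled scheme

Put
$$D_kg=\mathbb E[g(Y_{k+1})\mid\mathcal F_{kT}]-P_Tg(Y_k).$$
Let $Z_k=\xi_{\underline{kT}}$, and let $\tau_k\le h_k$ be the time from $kT$ to the next discretization time. Note that $\|Y_k-Z_k\|_p\le C\sqrt{h_k}$.

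**PROPOSITION 4.1.** *Let $g\in\mathcal C$ and $p\ge1$.*

*(i) Suppose the steps are nonincreasing and $h_k\le T$. With $\varepsilon_k=h_k^2+h_k-h_{k+1}$,*
$$D_kg=h_kE_1g(Y_k)+\tau_k(\mathcal A_{Z_k}-\mathcal A)P_Tg(Y_k)+\varepsilon_kU_k^{Z_k}g(Y_k)+\varrho_k(g),\tag{4.5}$$
*where $(U^z_k)$ is tame and $\|\varrho_k(g)\|_p\le Ch_k^3$. Under (H), $(U_k^z)$ is regular and $\varrho_k$ is a random signed measure with $\mathbb E|\varrho_k|(\mathbb R^d)\le Ch_k^3$.*

*(ii) If the steps are aligned, then $\big\|D_kg-\sum_{1\le j<J}h_k^jE_jg(Y_k)\big\|_p\le Ch_k^J$ for every $J$.*

*In both cases, $\|D_kg\|_p\le Ch_k$ for all $k$, and the $E_j$ map $\mathcal C$ into itself.*

*Proof.* Given $\mathcal F_{kT}$, the law of $Y_{k+1}$ is $Q^{Z_k}(Y_k,\cdot)$ for the partition induced on the block, with $\delta_0=\tau_k$ and $h=h_k$.

For (i), use (4.1) and (4.2) with $J=12$. Apart from $P_T$, $\tau_kB_1^zP_T$ and $\sum_i\delta_i^2K_1(t_i)$, the words which appear have total weight at most $Ch^2$. Moreover,
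$$\sum_i\delta_i^2K_1(t_i)-hE_1=\sum_i\delta_i(\delta_i-h)K_1(t_i)-h\sum_i\int_{t_i}^{t_{i+1}}\!\int_{t_i}^uK_1'(v)\,dv\,du .$$
All steps except the first and the last lie in $[h_{k+1},h_k]$. The right side is thus a combination of words of total weight at most $C\varepsilon_k$.

This proves (4.5) on $\mathcal S$. Under (H), Lemma 4.3 with $J=3$ extends it to $\mathcal B$. The polynomial factors are integrated using Proposition 2.1(i). Part (ii) follows in the same way from (4.3) at order $4J$. ∎

## 5 Proofs of Theorems 3.1, 3.3 and 3.4

For a finitely supported sequence $w=(w_k)_{k\ge0}$, write $|w|_2$ for its $\ell^2$ norm and
$$\mathrm{var}(w)=|w_0|+\sum_k|w_{k+1}-w_k|\ \ge\ \max_k|w_k|.$$
A sequence of weights $w=w^{(n)}$ is *admissible* if $|w|_2=1$ and $\mathrm{var}(w)\to0$. For admissible weights, separating finitely many indices shows that
$$\sum_kw_k^2x_k\to0\ \text{ if }x_k\to0,\qquad \sum_k|w_kx_k|\to0\ \text{ if }x\in\ell^2.\tag{5.1}$$

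Let $\theta_k(g)=g(Y_{k+1})-\mathbb E[g(Y_{k+1})\mid\mathcal F_{kT}]$. If $g$ solves (1.1), then
$$f(Y_k)-\nu(f)=g(Y_k)-g(Y_{k+1})+\theta_k(g)+D_kg.\tag{5.2}$$

**LEMMA 5.1.** *Assume (H) or (P), let the steps be nonincreasing or aligned, and let $f\in\mathcal C$. Then*
$$\Big\|\sum_kw_k\big(f(Y_k)-\nu(f)\big)\Big\|_1\le C\Big(\mathrm{var}(w)+|w|_2+\sum_k|w_k|h_k\Big).\tag{5.3}$$
*For admissible weights, $\sum_kw_k^2f(Y_k)\to\nu(f)$ in $L^1$ and $\sum_kw_k\theta_k(g)\Rightarrow\mathcal N(0,\sigma^2(f))$.*

*Proof.* Multiply (5.2) by $w_k$ and sum. Summation by parts, orthogonality of martingale increments and Proposition 4.1 give the three terms of (5.3). The second claim follows from (5.3) applied to $(w_k^2)$, from $\mathrm{var}(w^2)\le2\,\mathrm{var}(w)^2$, and from (5.1).

Let $v=P_T(g^2)-(P_Tg)^2\in\mathcal C$. Proposition 4.1, applied to $g$ and $g^2$, gives
$$\big\|\mathbb E[\theta_k(g)^2\mid\mathcal F_{kT}]-v(Y_k)\big\|_1\le Ch_k.$$
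The sum of the conditional variances of the $w_k\theta_k(g)$ therefore tends to $\nu(v)=\sigma^2(f)$. Also $\sum_kw_k^4\,\mathbb E\theta_k(g)^4\to0$. The martingale CLT [9, Corollary 3.1] concludes. ∎

### 5.1 Proof of Theorem 3.1

Take $M_n=\sum_{k<n}\theta_k(g)$, to which Lemma 5.1 applies. Sum (5.2) and insert (4.5). The finitely many indices with $h_k>T$ contribute a bounded amount in $L^1$. Put $\Sigma_n=1+\sum_{k<n}h_k^2$. We show that each remaining term is $O(\Sigma_n)$ in $L^1$.

The telescoping term is bounded. The last two terms of (4.5) contribute at most $C\sum_{k<n}\varepsilon_k\le C\Sigma_n$, because $(h_k)$ is nonincreasing. By (5.3) with $w_k=h_k\mathbf 1_{k<n}$,
$$\Big\|\sum_{k<n}h_kE_1g(Y_k)-m_1(f)H_n\Big\|_1\le C\Sigma_n .$$

Finally, $\psi(z,y)=(\mathcal A_z-\mathcal A)P_Tg(y)$ is smooth, has derivatives of polynomial growth, and vanishes for $y=z$. Itô's formula on $[\underline{kT},kT]$ gives
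$$\|\psi(Z_k,Y_k)\|_2\le C\sqrt{h_k},\qquad\big\|\mathbb E[\psi(Z_k,Y_k)\mid\mathcal F_{\underline{kT}}]\big\|_1\le Ch_k .$$
Since $\underline{kT}\ge(k-1)T$, the conditionally centered variables are orthogonal. Hence $\sum_{k<n}\tau_k\psi(Z_k,Y_k)$ has $L^1$ norm at most $C\sum_{k<n}h_k^2+C(\sum_{k<n}h_k^3)^{1/2}\le C\Sigma_n$.

This proves the bound on $R_n$. Statements (i)–(iii) follow, since $\Sigma_n=O(1)+o(H_n)$. ∎

### 5.2 Proof of Theorem 3.3

Put $g_0=g$. Recursively, for $j\ge1$, let $f_j=\sum_{i=1}^jE_ig_{j-i}$ and $m_j(f)=\nu(f_j)$, and let $g_j\in\mathcal C$ solve (1.1) for $f_j$.

Set $G_k=\sum_{0\le j<J}h_k^jg_j$. For aligned steps, Proposition 4.1(ii) expands $G_k(Y_k)-\mathbb E[G_k(Y_{k+1})\mid\mathcal F_{kT}]$ in powers of $h_k$. The constant term is $f-\nu(f)$. For $1\le j<J$, the coefficient of $h_k^j$ is $g_j-P_Tg_j-f_j=-m_j(f)$. Thus
$$f(Y_k)-\nu(f)-\sum_{1\le j<J}m_j(f)h_k^j=\sum_{0\le j<J}h_k^j\big(g_j(Y_k)-g_j(Y_{k+1})+\theta_k(g_j)\big)+O_{L^1}(h_k^J).$$
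Suppose now that
$$\sum_k h_k^{2J}<\infty,\qquad|w|_2=1,\qquad\mathrm{var}\big((w_kh_k^j)_k\big)\to0\quad(0\le j<J).\tag{5.4}$$
Multiply by $w_k$ and sum. The differences of the $g_j$ vanish in the limit by summation by parts. The martingales with $j\ge1$ and the remainder vanish by (5.1). Therefore
$$\sum_kw_k\Big(f(Y_k)-\nu(f)-\sum_{1\le j<J}m_j(f)h_k^j\Big)=\sum_kw_k\theta_k(g)+o_{L^1}(1).\tag{5.5}$$
With $w_k=n^{-1/2}\mathbf 1_{k<n}$, Lemma 5.1 gives (i).

For (ii), let $n$ be the number of blocks in the first $s$ stages, so that $n\asymp s^3\log s$. Each block has at most $Cs^{3\beta}\log s$ steps, which gives the bound on $N$. Since $J\beta>1/2$,
$$\sum_kh_k^{2J}\le C\sum_i\Omega_i\,i^{2-6J\beta}<\infty.$$

The $c_{i,\omega}$ are the Lagrange coefficients for evaluation at $0$ from the $J$ nodes $1/\omega$. Hence $\sum_\omega c_{i,\omega}\omega^{-j}=0$ for $1\le j<J$. It follows that $\sum\eta_kh_k^j=0$ over each stage.

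Next, $c_{i,\Omega_i}\to1$, and $c_{i,\omega}=O(1/\Omega_i)$ for $\omega<J$. So the $\eta_k$ are bounded, and they tend to $1$ along the phases $\omega=\Omega_i$. These phases contain a proportion of the blocks tending to one. Thus $\sum_{k<n}\eta_k\sim n$ and $\sum_{k<n}\eta_k^2\sim n$.

Take $w_k=\eta_k\mathbf 1_{k<n}/(\sum_{k'<n}\eta_{k'}^2)^{1/2}$. The sequence $w_kh_k^j$ is constant on each of the $Js$ phases, so its variation is $O(s/\sqrt n)\to0$. Hence (5.4) holds. The bias terms in (5.5) cancel, and (ii) follows. ∎

### 5.3 Proof of Theorem 3.4

Level $l$ of block $k$ is computed with probability $2^{-l}$. Its cost is $O(2^l/h_k)$, including the Brownian bridge refinement of $W$. The expected total cost is therefore $O(N\log n)$.

Let $X^k$ be the exact solution on block $k$, started at $Y_k$ and driven by $W$. The piecewise linear Euler scheme with step $\delta$, started at $x$, has the classical uniform error $C\langle x\rangle\sqrt{\delta\log(2T/\delta)}$ in $L^2$. Since $\log(2T/h_k)\le Cl_k$,
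$$\|F(\xi^{k,l})-F(X^k)\|_2^2\le C2^{-l}h_kl_k,\qquad l\le l_k .$$
Given $W$, the variables $F_k-F(\xi^{k,l_k})$ are independent and centered. Their second moments are at most $Ch_kl_k^2$, which tends to $0$. The sequence $\|F(\xi^{k,l_k})-F(X^k)\|_2$ belongs to $\ell^2$. With the weights of the preceding proof, (5.1) gives $\sum_kw_k(F_k-F(X^k))\to0$ in $L^1$.

By (5.5) for $f_F$, it remains to study the martingale
$$\sum_kw_k\big(F(X^k)-f_F(Y_k)+\theta_k(g)\big).$$
The function $g=f_F-\nu(f_F)+P_Tg$ is the sum of a Lipschitz function and an element of $\mathcal S$. Hence $\|g(Y_{k+1})-g(X^k_T)\|_2\le C\sqrt{h_k}$. By (5.1), we may replace $\theta_k(g)$ with $g(X^k_T)-P_Tg(Y_k)$.

The conditional variances then sum to $\sum_kw_k^2v_F(Y_k)$, which tends to $\nu(v_F)$ by Lemma 5.1. The fourth moments of the unweighted increments are bounded, and the martingale CLT applies. ∎

## 6 Proofs of Theorem 3.2 and Proposition 3.1

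### 6.1 Proof of Theorem 3.2(i)

Since $\mathrm{TV}(n,m)\uparrow\mathrm{TV}(n,\infty)$, we may assume that $m_n$ is finite. Sums and products run over $n\le k<m_n$. All expectations refer to the scheme.

*Step 1: the initial law.* By Proposition 4.1(i), for fixed $j$, the distance between $\mathcal L(Y_n)$ and $\mathcal L(Y_{n-j})P_{jT}$ is at most $Cjh_{n-j}$. The laws of the $Y_k$ are tight. Letting $n\to\infty$ and then $j\to\infty$, Proposition 2.1(ii) gives $\mathcal L(Y_n)\to\nu$ in total variation. We may thus compare $(Y_k)_{n\le k\le m_n}$ with the $P_T$-chain started from $\mathcal L(Y_n)$.

*Step 2: Hellinger differentiability.* Let $\mathcal G_k=\sigma(Y_n,\dots,Y_k)$. Let $p_k$ and $q_k$ be the densities of $P_T(Y_k,\cdot)$ and of $\mathcal L(Y_{k+1}\mid\mathcal G_k)$ with respect to the sum of these two measures. Integrals below are taken against that sum. Write $\ell_k=\ell(Y_k,\cdot)$.

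The quantity $(\mathcal A_z-\mathcal A)P_Tg(x)$ is a combination of first and second derivatives of $P_Tg(x)$, with coefficients bounded by $C|x-z|\langle x\rangle\langle z\rangle$. Apply Lemma 4.2 to the terms of (4.5), condition on $\mathcal G_k$, and use Jensen's inequality. We obtain
$$q_k=p_k(1+v_k)+\bar\varrho_k,\qquad v_k=h_k\ell_k+r_k,$$
where
$$\mathbb E\int|\bar\varrho_k|\le Ch_k^3,\qquad\mathbb E\int r_k^2p_k\le C(h_k^3+\varepsilon_k^2),\qquad\mathbb E\int v_k^4p_k\le Ch_k^4 .$$
Define $\Delta_k$ and $e_k$ by
$$\Delta_k=\sqrt{q_k}-\sqrt{p_k}=\tfrac12h_k\ell_k\sqrt{p_k}+e_k .$$
We use the elementary inequalities
$$(\sqrt y-\sqrt{u_+})^2\le|y-u|\quad(y\ge0,\ u\in\mathbb R),\qquad\big|\sqrt{(1+v)_+}-1-\tfrac v2\big|\le\tfrac{v^2}2\quad(v\in\mathbb R).$$
They give $\mathbb E\int e_k^2\le C(h_k^3+\varepsilon_k^2)$. Now $\sum h_k^3\le h_n\sum h_k^2$ and $\sum(h_k-h_{k+1})^2\le h_n^2$. Hence
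$$\sum\mathbb E\int e_k^2\to0.\tag{6.1}$$
By (5.3) with $w_k=h_k^2\mathbf 1_{n\le k<m_n}$ and $f=I\in\mathcal B$, we have $\sum h_k^2I(Y_k)\to\mathcal IS$ in $L^1$. Put $s=\mathcal IS$. The triangle inequality and (6.1) yield
$$\sum\int\Delta_k^2\to s/4\quad\text{in probability}.\tag{6.2}$$

*Step 3: a Lindeberg estimate.* Fix $\epsilon>0$, and put $\epsilon'=\epsilon/(1+\epsilon)$ and $A_k=\{|\Delta_k|>\epsilon\sqrt{q_k}\}$. On $A_k$ we have $|\Delta_k|\ge\epsilon'\sqrt{p_k}$. Therefore $|\Delta_k|\le2|e_k|$ on $A_k\cap\{h_k|\ell_k|\le\epsilon'\}$. On $\{h_k|\ell_k|>\epsilon'\}$ we have $\Delta_k^2\le2e_k^2+h_k^4\ell_k^4p_k/\epsilon'^2$. Consequently,
$$\sum\mathbb E\int_{A_k}\Delta_k^2\to0.\tag{6.3}$$
Since $\int\Delta_k^2\le\epsilon^2+\int_{A_k}\Delta_k^2$, it also follows that $\max_k\int\Delta_k^2\to0$ in probability.

*Step 4: the likelihood ratio.* Let $\zeta_k=\sqrt{p_k/q_k}\,(Y_{k+1})-1$. Then
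$$\mathbb E[\zeta_k\mid\mathcal G_k]=-\frac12\int\Delta_k^2,\qquad\mathbb E[\zeta_k^2\mid\mathcal G_k]=\int_{\{q_k>0\}}\Delta_k^2,$$
$$\mathbb E[\zeta_k^2\mathbf 1_{|\zeta_k|>\epsilon}\mid\mathcal G_k]+\int_{\{q_k=0\}}\Delta_k^2=\int_{A_k}\Delta_k^2 .$$
By (6.2) and (6.3), the conditional means have sum tending to $-s/8$ and sum of squares tending to $0$. The conditional second moments have sum tending to $s/4$, and the Lindeberg condition holds. By [9, Corollary 3.1 and Theorem 2.23],
$$\sum\zeta_k\Rightarrow\mathcal N(-s/8,s/4),\qquad\sum\zeta_k^2\to s/4,\qquad\max_k|\zeta_k|\to0,$$
the last two limits being in probability.

Relative to the law of the scheme, the absolutely continuous part of the law of the $P_T$-chain has density $\Lambda=\prod(1+\zeta_k)^2$. We have
$$\log\Lambda=2\sum\zeta_k-\sum\zeta_k^2+o_{\mathbb P}(1)\Rightarrow\mathcal N(-s/2,s).$$
The total variation distance equals $\mathbb E(1-\Lambda)_+$. With $G$ standard normal, it converges to
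$$\mathbb E\big(1-e^{\sqrt sG-s/2}\big)_+=2\Phi(\sqrt s/2)-1.\qquad∎$$

### 6.2 Proof of Theorem 3.2(ii) and (iii)

Let $\gamma(t)$ be the length of the step containing $t$. This function is nonincreasing, $h_k=\gamma(kT)$, and $\int_0^\infty\gamma(t)^2dt=\sum\gamma_n^3$. So $\sum h_k^2$ and $\sum\gamma_n^3$ converge together.

If they converge, (i) gives $\mathrm{TV}(n,\infty)\to0$. Goldstein's theorem ([7]; see [24, Chapter 4]) states that two random sequences in a Polish space can be coupled so as to agree eventually, provided the total variation distance between their shifts by $n$ tends to zero. We complete the coupled sequences to continuous paths using their conditional laws. This proves (ii).

If they diverge, then for any $S$ we can choose $m_n$ with $\sum_{n\le k<m_n}h_k^2\to S$. Letting $S\to\infty$ in (i) gives $\mathrm{TV}(n,\infty)\to1$. This sequence is nonincreasing, so it is identically $1$. In any coupling, agreement from index $n$ on has probability zero. This proves (iii). ∎

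### 6.3 Proof of Proposition 3.1

Since $E_11=0$,
$$m_1(f)=\mathbb E_\nu\big[\ell(X_0,X_T)\big(g(X_T)-P_Tg(X_0)\big)\big].$$
The Cauchy-Schwarz inequality gives the first assertion.

We claim that $\mathcal Ab$ does not vanish identically on the support of $\nu$. Otherwise, under $\mathbb P_\nu$, $b(X_t)$ would be a stationary square integrable martingale, hence constant in $t$. Then $X_t-X_0-tb(X_0)$ would have $L^2$ norm $O(\sqrt t)$, which forces $b(X_0)=0$. So $X$ would itself be a stationary martingale, hence constant. This contradicts the existence of a transition density.

Choose $x\in\mathrm{supp}\,\nu$ and $i$ with $\mathcal Ab_i(x)\neq0$, and take $g(y)=y_i$. As $T\to0$,
$$T^{-1}E_1g(x)\to L_1g(x)=-\tfrac12\mathcal Ab_i(x)\ne0.$$
For small $T$, the continuous function $E_1g$ is therefore nonzero on a set of positive $\nu$-measure. Hence $\mathcal I>0$. ∎

## 7 Moments and the Poisson equation

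We prove Proposition 2.1. From Section 4, only Lemma 4.2 is used.

*Proof of (i).* We start from the usual one-step estimate (compare [13]). Let $p\ge2$, and let $\Delta$ be an Euler increment from $x$ with step $\gamma\le1$. Since $\sqrt V$ is Lipschitz, Taylor's formula gives
$$V^p(x+\Delta)\le V^p+pV^{p-1}\nabla V\cdot\Delta+p\lambda_pV^{p-1}\big(1+C|\Delta|/\sqrt V\big)^{2p-2}|\Delta|^2,$$
with $V$ and $\nabla V$ evaluated at $x$. Also $\|\Delta\|_r\le C\sqrt\gamma\,V^{a/2}$ for every $r$. By (S), the expectation of the right side is at most
$$V^p+\gamma pV^{p-1}(C_p-c_pV^a)+C\gamma^{3/2}V^{p+a-1}.$$
Write $V_i=V(\xi_{\Gamma_i})$. For some constant $\kappa_p$ and all $i$ large enough, we deduce
$$\mathbb E[V_{i+1}^p\mid\mathcal F_{\Gamma_i}]\le V_i^p+\gamma_{i+1}(\kappa_p-V_i^{p-1}),\qquad\text{and likewise}\quad\mathcal AV^p\le\kappa_p-V^{p-1}.\tag{7.1}$$

Let $i_0$ be such that (7.1) holds for $p$ and $p+2$ when $i\ge i_0$. Choose $K\ge\sup_i\gamma_i$ with $K^{p-1}\ge\kappa_p$. Fix $n$, and for $i_0\le i\le n$ set
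$$u_i=K+\tfrac12(\Gamma_n-\Gamma_i),\qquad\Psi_i=\min\big(V_i^p,\ V_i^{p+2}/u_i^2\big).$$
If $V_i\ge u_i$, then (7.1) gives $\mathbb E[\Psi_{i+1}\mid\mathcal F_{\Gamma_i}]\le V_i^p=\Psi_i$. If $V_i<u_i$, use (7.1) for $p+2$ and the inequality $1-\gamma_{i+1}/u_i\le(u_{i+1}/u_i)^2$. This gives
$$\mathbb E[\Psi_{i+1}\mid\mathcal F_{\Gamma_i}]\le\Psi_i+\kappa_{p+2}\,\gamma_{i+1}/u_{i+1}^2.$$
Since $u_{i+1}\ge u_i/2$, the sum of the $\gamma_{i+1}/u_{i+1}^2$ is at most $4\int_0^\infty(K+t/2)^{-2}dt$. As $\Psi_n\ge V_n^p-K^p$, we get $\sup_n\mathbb EV_n^p<\infty$. Linear growth of the coefficients extends the moment bounds to all times.

For the diffusion, (7.1) gives, for $p\ge3$ and $t\le T$,
$$P_TV^p\le V^p+C-\int_0^TP_tV^{p-1}dt,\qquad P_TV^{p-1}\le P_tV^{p-1}+C.$$
Hence $U=V^p+TV^{p-1}$ satisfies
$$P_TU\le U-TV^{p-1}+C.\tag{7.2}$$
The Cesàro means of $P_{kT}(x,\cdot)$ therefore have bounded moments. By the Feller property and (U), they converge weakly to $\nu$, which has all moments by Fatou's lemma.

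*Proof of (ii).* By Lemma 4.2 and Scheffé's lemma, $x\mapsto P_T(x,\cdot)$ is continuous in total variation. By the convergence of the Cesàro means, every point of $\mathrm{supp}\,\nu$ is reachable from every $x$. A strong Feller chain with a reachable point is irreducible, and its compact sets are petite [16, Proposition 6.1.5 and Theorem 6.2.5]. With (7.2), the chain is positive Harris recurrent [16, Theorem 11.3.4].

Under these conditions, the theorem of Glynn and Meyn ([8]; [16, Theorem 17.4.2]) states that (1.1) has a solution with $|g|\le C(U+1)$ whenever $|f|\le CV^{p-1}$. Since $p$ is arbitrary, this covers every $f\in\mathcal B$.

The chain is aperiodic. Indeed, if its period is $r$, the invariant distributions of $P_{rT}$ form a simplex with $r$ vertices, which $P_T$ permutes cyclically. Each $P_t$ acts on this simplex as an affine bijection, because $P_{rT}$ acts as the identity. It therefore permutes the vertices, and by weak continuity in $t$ the permutation is trivial. So $r=1$.

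The distance from $P_{kT}(x,\cdot)$ to $\nu$ thus decreases to zero for every $x$ [16, Theorem 13.3.3]. It is continuous in $x$, and Dini's theorem makes the convergence locally uniform. ∎

## References

[1] V. Bally, L. Caramellino, G. Poly. Regularization lemmas and convergence in total variation. *Electron. J. Probab.* 25, 2020.

[2] V. Bally, D. Talay. The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields* 104, 1996.

[3] J. Blanchet, J. Jin, H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

[4] W. Fang, M. B. Giles. Multilevel Monte Carlo method for ergodic SDEs without contractivity. arXiv:1803.05932.

[5] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[6] E. Gobet. LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.

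[7] S. Goldstein. Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46, 1979.

[8] P. W. Glynn, S. P. Meyn. A Liapounov bound for solutions of the Poisson equation. *Ann. Probab.* 24, 1996.

[9] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[10] V. Konakov, D. Kucher, E. Mammen. Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142.

[11] V. Konakov, E. Mammen, J. Woerner. Statistical convergence of Markov experiments to diffusion limits. *Bernoulli* 20, 2014.

[12] S. Kusuoka, D. Stroock. Applications of the Malliavin calculus II. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 32, 1985.

[13] D. Lamberton, G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8, 2002.

[14] V. Lemaire, G. Pagès, F. Panloup. Invariant distribution of duplicated diffusions and application to Richardson-Romberg extrapolation. arXiv:1302.1651.

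[15] J. C. Mattingly, A. M. Stuart, M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.

[16] S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993.

[17] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[18] G. Pagès, F. Panloup. A mixed-step algorithm for the approximation of the stationary regime of a diffusion. *Stochastic Process. Appl.* 124, 2014.

[19] G. Pagès, F. Panloup. Weighted multilevel Langevin simulation of invariant measures. arXiv:1607.00781.

[20] G. Pagès, F. Panloup. Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. arXiv:2012.14310.

[21] G. Pagès, C. Rey. Discretization of the ergodic functional central limit theorem. arXiv:1801.05710.

[22] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

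[23] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.

[24] H. Thorisson. *Coupling, Stationarity, and Regeneration.* Springer, 2000.
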